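# The exact limits of the Gaussian mean width converse for identification via quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh's Gaussian mean width converse bounds the identification capacity of a finite-dimensional quantum channel by covering its output states in a Euclidean norm. We compute, for every channel, the best bound that this converse can give. Arbitrary product norms give nothing beyond state-weighted ones. Correlated weighting states give $\log\nu_{1/2}$, and arbitrary norms give $\log\nu=\inf_s\log\nu_s$, where $\nu_s$ is a multiplicative single-letter functional of the Choi operator. The total gain is at most $\frac12\log d_B+1$ bits for output dimension $d_B$, and this is attained up to an additive constant. We also prove two matching lower bounds that do not involve Gaussian widths. If $\nu$ exceeds the input dimension, then exact Euclidean covering numbers of the output states give no better rate than $\log\nu$. For every channel, $\log\nu$ is the smallest $R\ge0$ such that all codes obey $(1-\lambda_1-\lambda_2)^2\log N\le 2^{nR+o(n)}$. The limit $\log\nu$ is never below the entanglement-assisted capacity, and it can be superadditive by an unbounded amount.

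## 1 Introduction

The output states of $n$ uses of a quantum channel $\mathcal N:\mathcal L(A)\to\mathcal L(B)$ form the convex set
$$I_n(\mathcal N)=\mathcal N^{\otimes n}\big(\mathcal D(A^{\otimes n})\big).$$
The outputs of an identification code [AD, Lö] are far apart in trace norm, so a small cover of $I_n(\mathcal N)$ limits the size of the code. Ye, Bergh and Datta [YBD] used ellipsoid covers in this way for the qubit depolarizing channel, improving at high noise on the soft-covering bound of [APW].

Singh [S1] treated all channels through Gaussian mean widths. A Euclidean structure $W$ on the output space enters his bound through two quantities. One is the smallest constant $K(W)$ with $\|\cdot\|_1\le K(W)\|\cdot\|_W$. The other is a positive operator $Q_{\mathcal N,W}$ on $A$, recalled in Section 2.2. For the state-weighted structures $W_\sigma(Y)=\sigma^{-1/2}Y\sigma^{-1/2}$ one has $K=1$, and the resulting strong converse bound is $\log\mu(\mathcal N)$, where
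$$\mu(\mathcal N)=\inf_{\sigma}\|Q_{\mathcal N,W_\sigma}\|_\infty .$$

Section 5 of [S1] proposes three strengthenings and leaves their values open:

- arbitrary product structures $W^{\otimes n}$, which incur the cost $\kappa(W)=\limsup_n\frac1n\log K(W^{\otimes n})$;
- correlated weighting states, which lead to $\mu(\mathcal N^{\otimes n})$;
- arbitrary structures on $n$ copies, which lead to $\mu_*(\mathcal N^{\otimes n})$, where $\mu_*(\mathcal N)=\inf_WK(W)^2\|Q_{\mathcal N,W}\|_\infty$.

We evaluate all three. Let $J=\sum_{a,b}|a\rangle\langle b|\otimes\mathcal N(|a\rangle\langle b|)$ be the Choi operator. For $0<s<1$, define
$$\nu_s(\mathcal N)=\min_{\sigma,\tau}\Big\|\operatorname{Tr}_B\big[(\mathbb 1\otimes\sigma^{-s})\,J\,(\mathbb 1\otimes\tau^{s-1})\,J\big]\Big\|_\infty,\qquad \nu(\mathcal N)=\inf_{0<s<1}\nu_s(\mathcal N),\tag{1.1}$$
where $\sigma,\tau$ are full-rank states on $B$. Throughout, dimensions are finite and $d_A\geq2$. As in [S1], we take $B$ to be the support of $\mathcal N(\mathbb 1)$.

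**Theorem 1.1.** *For every quantum channel $\mathcal N$:*

1. $\inf_W\big[2\kappa(W)+\log\|Q_{\mathcal N,W}\|_\infty\big]=\log\mu(\mathcal N)$.
2. $\nu_{1/2}(\mathcal N)^n\le\mu(\mathcal N^{\otimes n})\le2\,\nu_{1/2}(\mathcal N)^n$ *for all $n$.*
3. $\lim_{n}\frac1n\log\mu_*(\mathcal N^{\otimes n})=\log\nu(\mathcal N)$.

*Moreover, with $C_E$ the entanglement-assisted capacity and $\tilde I_2$ its sandwiched Rényi version of order two,*
$$C_E\le\tilde I_2\le\log\nu\le\log\nu_{1/2}\le\log\mu\le\log\nu+\tfrac12\log d_B+1 .\tag{1.2}$$

One could still hope to do better by replacing Sudakov's inequality with a sharper covering estimate, or by leaving Euclidean geometry altogether. The next theorem limits both options. Here $C_\varepsilon(\,\cdot\,;W)$ is the covering number in the norm $\|\cdot\|_W$, and $N_{(n,\lambda_1,\lambda_2)}$ is the largest size of an identification code.

**Theorem 1.2.** *Let $\mathcal N$ be a quantum channel.*

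1. *If $\nu(\mathcal N)>d_A$, then for every fixed $0<\zeta\le1$,*
$$\lim_{n\to\infty}\frac1n\log\log\,\inf_{W_n}C_{\zeta/K(W_n)}\big(I_n(\mathcal N);W_n\big)=\log\nu(\mathcal N).$$
2. *With no assumption on $\mathcal N$,*
$$\lim_{n\to\infty}\frac1n\log\Big(1+\sup_{\lambda_1+\lambda_2<1}(1-\lambda_1-\lambda_2)^2\log N_{(n,\lambda_1,\lambda_2)}(\mathcal N)\Big)=\log\nu(\mathcal N).$$

Both parts follow from one-shot estimates that lose only logarithms of the dimensions. The hypothesis in part 1 cannot be weakened to $\nu>d_A/16$ (Section 4.4). The codes behind part 2 may have a very small gap $1-\lambda_1-\lambda_2$, so they give no lower bound on the capacity.

The closest later work is [S2]. It bounds $\mu_*$ from above by the max-information and applies this to a smoothed channel, which proves that $C_E$ is a strong converse bound. Section 3.3 of that paper compares $C_E$ with earlier converses. By (1.2), our results do not lower the bound $C_E$. They show that the smoothing step cannot be replaced by a better geometry, and they identify the constant that replaces $C_E$ when the dependence on the errors must be quadratic. For example, the qubit erasure channel with $0<p<\frac12$ has identification capacity $2(1-p)$ [HW, S2], while every Euclidean cover of its image at the scale required by identification has rate at least $2\log(2-p)$.

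Several ingredients come from elsewhere. We use the noncommutative little Grothendieck inequality of Pisier and Haagerup [Ha, P1] and the Bures $\chi^2$ norm [TK+]. Pairs of states with exponents $s$ and $1-s$ arise in Grothendieck theorems for operator spaces [PS, P2]. Regularized norms of tensor powers were studied, for other tensor norms, in [AM]. Proving multiplicativity through fixed-point equations follows Hayashi and Tomamichel [HT].

### 1.1 Outline

- Section 2 fixes notation and reduces arbitrary geometries to Bures geometries.
- Section 3 proves Theorems 1.1 and 1.2.
- Section 4 evaluates $\nu$ for examples and shows that the general bounds are sharp.
- Section 5 states what remains open, and Appendix A collects technical lemmas.

## 2 Preliminaries

### 2.1 Basic notation

We write $\mathcal L^{\rm sa}(A)$ for the Hermitian operators, $\mathcal D(A)$ for the states and $\mathcal D_+(A)$ for the full-rank states on $A$. Logarithms are binary, $H(\cdot)$ is the von Neumann entropy, and $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$.

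Adjoints of superoperators, and inequalities between them, refer to this inner product. The trace of a superoperator is written $\operatorname{tr}$. Left and right multiplication by $\sigma$ are $L_\sigma$ and $R_\sigma$.

### 2.2 Euclidean geometries and singular operators

A *Euclidean structure* is a positive definite map $W$ on $\mathcal L^{\rm sa}(B)$. It defines the norm $\|Y\|_W^2=\langle Y,WY\rangle$. By duality,
$$K(W)^2=\max\{\langle X,W^{-1}X\rangle: X=X^\dagger,\ \|X\|_\infty\le1\}.$$
We extend $W$ complex-linearly to $\mathcal L(B)$. For Hermitian $Y',Y''$ we then have $\|Y'+iY''\|_W^2=\|Y'\|_W^2+\|Y''\|_W^2$, and hence $\|Y^\dagger\|_W=\|Y\|_W$.

Now let $W$ be any positive superoperator on $\mathcal L(B)$, with orthonormal eigenvectors $U_k$ and eigenvalues $w_k$. Set
$$Q_{\mathcal N,W}=\sum_kw_k\,\mathcal N^*(U_k)\,\mathcal N^*(U_k)^\dagger .\tag{2.1}$$
For a Euclidean structure the $U_k$ can be taken Hermitian, and (2.1) is the singular operator of [S1].

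Fix an orthonormal basis $(E_a)$ of $\mathcal L(A)$. Given $\rho\in\mathcal D(A)$, we always write $Z_a=\mathcal N(\rho^{1/2}E_a)$. Parseval's identity gives $\|\rho^{1/2}\mathcal N^*(U)\|_2^2=\sum_a|\langle Z_a,U\rangle|^2$, so
$$\operatorname{Tr}\rho\,Q_{\mathcal N,W}=\sum_a\langle Z_a,WZ_a\rangle .\tag{2.2}$$
Thus $Q_{\mathcal N,W}$ is linear and monotone in $W$. By (2.1), it factorizes over tensor products.

For a state $\omega$, let $\mathcal J_\omega=\frac12(L_\omega+R_\omega)$. For Hermitian $X$ we have $\langle X,\mathcal J_\omega X\rangle=\operatorname{Tr}\omega X^2$. By duality, this gives
$$\|\mathcal J_\omega^{1/2}X\|_1\le\|X\|_2\qquad(X=X^\dagger).\tag{2.3}$$
If $\omega$ has full rank, the *Bures structure* $\mathcal J_\omega^{-1}$ has $K=1$. Define
$$\beta(\mathcal N)=\min_{\omega\in\mathcal D_+(B)}\|Q_{\mathcal N,\mathcal J_\omega^{-1}}\|_\infty .$$
This minimum and the one in (1.1) are attained (Lemma A.2). For a finite family $(Y_a)$ in $\mathcal L(B)$, put
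$$\mathsf r(Y)=\Big\|\tfrac12\sum_a\big(Y_aY_a^\dagger+Y_a^\dagger Y_a\big)\Big\|_\infty .$$

**Lemma 2.1.** *We have $\beta/4\le\mu_*\le\beta$. For every Euclidean structure $W$, every state $\rho$ and every family $(Y_a)$,*
$$\sum_a\langle Y_a,W^{-1}Y_a\rangle\le4K(W)^2\,\mathsf r(Y),\tag{2.4}$$
$$\Big|\sum_a\langle Y_a,Z_a\rangle\Big|^2\le\mathsf r(Y)\,\beta(\mathcal N).\tag{2.5}$$

*Proof.* The little Grothendieck inequality [Ha], [P1, Section 8] states the following. If $u$ is a bounded linear map from a $C^*$-algebra to a Hilbert space, there are states $f_1,f_2$ with $\|ux\|^2\le\|u\|^2(f_1(x^*x)+f_2(xx^*))$ for all $x$.

Apply it to $u=W^{-1/2}$. Splitting into Hermitian and anti-Hermitian parts shows $\|u\|^2\le2K(W)^2$. On Hermitian $x$, with $\omega=(f_1+f_2)/2$, we obtain
$$W^{-1}\le4K(W)^2\mathcal J_\omega .$$
This forces $\omega$ to have full rank. Since $\sum_a\langle Y_a,\mathcal J_\omega Y_a\rangle\le\mathsf r(Y)$, we get (2.4). Inverting the inequality and using monotonicity of $Q$ gives $\beta\le4\mu_*$. Also $\mu_*\le\beta$, because Bures structures have $K=1$.

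Finally, let $\omega$ attain $\beta$. By Cauchy–Schwarz and (2.2), the left side of (2.5) is at most
$$\sum_a\langle Y_a,\mathcal J_\omega Y_a\rangle\sum_a\langle Z_a,\mathcal J_\omega^{-1}Z_a\rangle\le\mathsf r(Y)\beta .\qquad\blacksquare$$

### 2.3 Coverings and identification codes

The covering number $C_\varepsilon(I;W)$ is the least number of closed $\|\cdot\|_W$-balls of radius $\varepsilon$, centred in $I$, that cover $I$. Our lower bounds also hold for arbitrary centres.

An $(n,N,\lambda_1,\lambda_2)$ *identification code* consists of $N$ states $\eta_i$ on $A^{\otimes n}$ and $N$ effects $0\le D_i\le\mathbb 1$ on $B^{\otimes n}$. They must satisfy $\operatorname{Tr}D_i\mathcal N^{\otimes n}(\eta_i)\ge1-\lambda_1$, and $\operatorname{Tr}D_i\mathcal N^{\otimes n}(\eta_j)\le\lambda_2$ for $j\neq i$. We assume $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$.

The proof of [S1, Theorem 5.2] gives, for every Euclidean structure $W$,
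$$\log N_{(1,\lambda_1,\lambda_2)}(\mathcal N)\le\log C_{\zeta/K(W)}\big(I_1(\mathcal N);W\big)\le\frac{C\log d_A}{\zeta^2}\,K(W)^2\|Q_{\mathcal N,W}\|_\infty .\tag{2.6}$$
Here $C$ is universal. The first inequality requires $0<\zeta<1-\lambda_1-\lambda_2$, and the second holds for all $\zeta>0$.

## 3 Main results

### 3.1 The two-state functional

Let $W^s_{\sigma,\tau}=L_\sigma^{-s}R_\tau^{s-1}$, and let $Q^s_{\sigma,\tau}$ be the corresponding operator (2.1). Taking the $E_a$ to be matrix units in (2.2) gives
$$\operatorname{Tr}\rho\,Q^s_{\sigma,\tau}=\sum_a\operatorname{Tr}Z_a^\dagger\sigma^{-s}Z_a\tau^{s-1}=\operatorname{Tr}\big[(\rho^{\mathsf T}\otimes\sigma^{-s})J(\mathbb 1\otimes\tau^{s-1})J\big].\tag{3.1}$$
Hence $\nu_s=\min_{\sigma,\tau}\|Q^s_{\sigma,\tau}\|_\infty$. The map $(\sigma,\tau)\mapsto W^s_{\sigma,\tau}$ is jointly operator convex by Ando's theorem [An], so this minimization is a convex program.

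Call $(\rho,\sigma,\tau)$ *$s$-stationary with value $F$* if
$$\sum_aZ_a\tau^{s-1}Z_a^\dagger=F\sigma^{1+s},\qquad\sum_aZ_a^\dagger\sigma^{-s}Z_a=F\tau^{2-s}.\tag{3.2}$$
In that case $F=\operatorname{Tr}\rho\,Q^s_{\sigma,\tau}$. By Lemma A.3, condition (3.2) says exactly that $(\sigma,\tau)$ is a stationary point of (3.1) for the given $\rho$ and $s$.

**Lemma 3.1.** *Every $s$-stationary triple has value at most $\nu_s$, and some $s$-stationary triple has value $\nu_s$. Moreover, $\nu_s(\mathcal N\otimes\mathcal M)=\nu_s(\mathcal N)\,\nu_s(\mathcal M)$ for all channels $\mathcal N,\mathcal M$.*

*Proof.* By convexity, a stationary point minimizes (3.1). So $F\le\operatorname{Tr}\rho\,Q^s_{\sigma',\tau'}\le\|Q^s_{\sigma',\tau'}\|_\infty$ for all $\sigma',\tau'$. Lemma A.1, applied at a minimizer of $\|Q^s_{\sigma,\tau}\|_\infty$, gives a stationary triple of value $\nu_s$.

Tensor products of solutions of (3.2) solve (3.2) for $\mathcal N\otimes\mathcal M$, which proves supermultiplicativity. Choosing product states in (1.1) proves submultiplicativity. $\blacksquare$

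The channel information in (1.2) is
$$\tilde I_2=\sup_\rho\inf_\omega\tilde D_2(\rho^{1/2}J\rho^{1/2}\,\|\,\rho\otimes\omega),$$
as in [GW]. It is at least $C_E$, because $\tilde D_2$ dominates the relative entropy.

**Lemma 3.2.** *For every channel and every $0<s<1$,*
$$\nu_{1/2}\le\mu\le2\nu_{1/2},\qquad\beta\le2\nu_s,\qquad\nu_{1/2}\le d_B^{|s-1/2|}\nu_s,\qquad2^{\tilde I_2}\le\nu_s .$$

*Proof.* Taking $\sigma=\tau$ gives $\nu_{1/2}\le\mu$. For $\omega=(\sigma+\tau)/2$, operator monotonicity gives $\omega^{-1/2}\le\sqrt2\,\sigma^{-1/2}$ and $\omega^{-1/2}\le\sqrt2\,\tau^{-1/2}$. So $W_\omega\le2W^{1/2}_{\sigma,\tau}$, and $\mu\le2\nu_{1/2}$.

Next let $\omega=s\sigma+(1-s)\tau$. Since left and right multiplications commute,
$$L_\sigma^sR_\tau^{1-s}\le sL_\sigma+(1-s)R_\tau\le2\mathcal J_\omega .$$
Inverting gives $\mathcal J_\omega^{-1}\le2W^s_{\sigma,\tau}$, so $\beta\le2\nu_s$.

For $s\ge\frac12$, put $z=\operatorname{Tr}\tau^{2-2s}\le d_B^{2s-1}$ and $\tau'=\tau^{2-2s}/z$. Since $\sigma^{-1/2}\le\sigma^{-s}$, we have $W^{1/2}_{\sigma,\tau'}\le\sqrt z\,W^s_{\sigma,\tau}$. The case $s\le\frac12$ is symmetric.

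For the last claim, let $M_1,M_2>0$ have geometric mean $G=M_1\#M_2$, and let $X$ be Hermitian. By [Bh, Chapter 4], the matrices
$$\begin{pmatrix}M_1&G\\G&M_2\end{pmatrix},\qquad\begin{pmatrix}XM_2X&-XGX\\-XGX&XM_1X\end{pmatrix}$$
are positive. The trace of their product is nonnegative, so $\operatorname{Tr}GXGX\le\operatorname{Tr}M_1XM_2X$.

We use this twice. With $X=\mathbb 1$ and $g=\sigma^s\#\tau^{1-s}$, it gives $\operatorname{Tr}g^2\le\operatorname{Tr}\sigma^s\tau^{1-s}\le1$. With $X=J$, $M_1=\rho\otimes\sigma^{-s}$ and $M_2=\mathbb 1\otimes\tau^{s-1}$, we have $G=\rho^{1/2}\otimes g^{-1}$; singular $\rho$ is covered by continuity. For $\omega=g^2/\operatorname{Tr}g^2$, we conclude from (3.1) that
$$2^{\tilde D_2(\rho^{1/2}J\rho^{1/2}\|\rho\otimes\omega)}=\operatorname{Tr}g^2\cdot\operatorname{Tr}GJGJ\le\|Q^s_{\sigma,\tau}\|_\infty .\qquad\blacksquare$$

Lemma 3.2 gives (1.2). Applied to $\mathcal N^{\otimes n}$ and combined with Lemma 3.1, it gives Theorem 1.1(2).

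### 3.2 Product geometries

The next result does not involve a channel. It says that every Euclidean structure, once its domination cost is paid, is larger than a state-weighted one.

**Theorem 3.3.** *For every Euclidean structure $W$,*
$$2^{2\kappa(W)}=\min\{c:\ W_\sigma\le cW\text{ for some }\sigma\in\mathcal D_+(B)\}.$$

*Proof.* The right side is the minimum over $\sigma$ of $\lambda_{\max}(W^{-1/2}W_\sigma W^{-1/2})$. This function diverges when $\sigma$ becomes singular, so it has a minimizer $\sigma$. Call the minimum $c$. From $W_\sigma^{\otimes n}\le c^nW^{\otimes n}$ and $K(W_\sigma^{\otimes n})=1$ we get $2^{2\kappa(W)}\le c$.

For the reverse inequality, apply Lemma A.1 on the real space $\mathcal L^{\rm sa}(B)$. Write the resulting density matrix as $\sum_b|x_b\rangle\langle x_b|$ and put $X_b=W^{-1/2}x_b$. Then
$$\sum_b\|X_b\|_W^2=1,\qquad\sum_b\langle X_b,W_\sigma X_b\rangle=c,$$
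and the second sum is stationary in $\sigma$. Its derivative is twice that of $\sigma'\mapsto\operatorname{Tr}M\sigma'^{-1/2}$, where $M=\sum_bX_b\sigma^{-1/2}X_b$. So Lemma A.3 gives $M=c\,\sigma^{3/2}$. The Hermitian operators $Y_b=W_\sigma X_b$ therefore satisfy
$$\sum_bY_b\sigma^{1/2}Y_b=c\,\sigma^{1/2},\qquad\sum_b\langle Y_b,W^{-1}Y_b\rangle\ge c^2,\tag{3.3}$$
where the inequality is Cauchy–Schwarz.

Write $Y_{\mathbf b}=Y_{b_1}\otimes\dots\otimes Y_{b_n}$. The state $\sigma^{\otimes n}$ has $t\le(n+1)^{d_B}$ spectral projections, which split each $Y_{\mathbf b}$ into $t^2$ blocks. By the triangle inequality, there are spectral projections $P,P'$, with eigenvalues $e,e'$, such that the blocks $G_{\mathbf b}=PY_{\mathbf b}P'$ satisfy
$$\sum_{\mathbf b}\langle G_{\mathbf b},(W^{-1})^{\otimes n}G_{\mathbf b}\rangle\ge c^{2n}/t^4 .$$
The adjoints $G_{\mathbf b}^\dagger$ satisfy the same bound. The identity in (3.3) gives
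$$\sum_{\mathbf b}G_{\mathbf b}G_{\mathbf b}^\dagger\le c^n(e/e')^{1/2}\,\mathbb 1,\qquad\sum_{\mathbf b}G_{\mathbf b}^\dagger G_{\mathbf b}\le c^n(e'/e)^{1/2}\,\mathbb 1 .$$

The two eigenvalue ratios cancel in the family $(G_{\mathbf b}\otimes G_{\mathbf b'}^\dagger)_{\mathbf b,\mathbf b'}$, which thus has $\mathsf r\le c^{2n}$. Applying (2.4) to this family yields
$$c^{4n}/t^8\le4K(W^{\otimes2n})^2\,c^{2n}.$$
Letting $n\to\infty$ gives $2^{2\kappa(W)}\ge c$. $\blacksquare$

By monotonicity of $Q$, it follows that $2^{2\kappa(W)}\|Q_{\mathcal N,W}\|_\infty\ge\|Q_{\mathcal N,W_\sigma}\|_\infty\ge\mu(\mathcal N)$. Since $\kappa(W_\sigma)=0$, this proves Theorem 1.1(1).

### 3.3 Arbitrary geometries

A stationary triple gives a lower bound for all geometries at once. The bound loses a term proportional to the entropy difference of $\sigma$ and $\tau$. Optimizing $s$ will remove that loss.

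**Lemma 3.4.** *Let $(\rho,\sigma,\tau)$ be $s$-stationary with value $F$, and let $\Delta=H(\sigma)-H(\tau)$. Then*
$$\liminf_{n\to\infty}\frac1n\log\beta(\mathcal N^{\otimes n})\ge\log F-\max\{s\Delta,\,(s-1)\Delta\}.$$

*Proof.* Let $u_i$ and $v_j$ be eigenbases of $\sigma$ and $\tau$, with eigenvalues $\sigma_i$ and $\tau_j$. By (3.2),
$$\pi(i,j)=F^{-1}\sigma_i^{-s}\tau_j^{s-1}\sum_a|\langle u_i|Z_a|v_j\rangle|^2\tag{3.4}$$
is a probability distribution with marginals $(\sigma_i)$ and $(\tau_j)$. Also by (3.2), the operators $Y_a=\sigma^{-s}Z_a\tau^{s-1}$ satisfy
$$\sum_aY_a\tau^{1-s}Y_a^\dagger=F\sigma^{1-s},\qquad\sum_aY_a^\dagger\sigma^sY_a=F\tau^s.\tag{3.5}$$

Fix $\delta>0$. Let $\Pi$ be the spectral projection of $\sigma^{\otimes n}$ onto the eigenvalues in $[2^{-n(H(\sigma)+\delta)},2^{-n(H(\sigma)-\delta)}]$. Define $\Pi'$ in the same way for $\tau^{\otimes n}$. Put $G_{\mathbf a}=\Pi Y_{\mathbf a}\Pi'$, where $Y_{\mathbf a}$ and $Z_{\mathbf a}$ denote $n$-fold tensor products.

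The sum $\sum_{\mathbf a}\langle G_{\mathbf a},Z_{\mathbf a}\rangle$ equals $F^n$ times the $\pi^{\otimes n}$-probability that both index strings are typical. By the law of large numbers, it is $F^n(1-o(1))$.

Since $\Pi'\le2^{n(1-s)(H(\tau)+\delta)}(\tau^{\otimes n})^{1-s}$, the first identity in (3.5) gives
$$\sum_{\mathbf a}G_{\mathbf a}G_{\mathbf a}^\dagger\le F^n2^{n(1-s)(-\Delta+2\delta)}\,\mathbb 1 .$$
In the same way, the second identity gives
$$\sum_{\mathbf a}G_{\mathbf a}^\dagger G_{\mathbf a}\le F^n2^{ns(\Delta+2\delta)}\,\mathbb 1 .$$
Insert these estimates in (2.5) for the channel $\mathcal N^{\otimes n}$ and the state $\rho^{\otimes n}$. Then let $n\to\infty$ and $\delta\to0$. $\blacksquare$

**Theorem 3.5.** *For every channel,*
$$\lim_{n\to\infty}\frac1n\log\mu_*(\mathcal N^{\otimes n})=\lim_{n\to\infty}\frac1n\log\beta(\mathcal N^{\otimes n})=\log\nu(\mathcal N).$$

*Proof.* By Lemma 2.1 it suffices to treat $\beta$. Lemmas 3.1 and 3.2 give $\beta(\mathcal N^{\otimes n})\le2\nu_s(\mathcal N)^n$ for every $s$, which is the upper bound.

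For the lower bound, fix $0<\epsilon<\frac12$. Minimize $\|Q^s_{\sigma,\tau}\|_\infty$ jointly over $s\in[\epsilon,1-\epsilon]$ and $\sigma,\tau\in\mathcal D_+(B)$. By Lemma A.2 there is a minimizer $(s,\sigma,\tau)$, and its value $F$ is at least $\nu$. Lemma A.1 provides a state $\rho$ for which $(\rho,\sigma,\tau)$ is $s$-stationary with value $F$, and
$$(s'-s)\,\partial_s\operatorname{Tr}\rho\,Q^s_{\sigma,\tau}\ge0\qquad\text{for all }s'\in[\epsilon,1-\epsilon].$$
Using the marginals of (3.4),
$$\partial_s\operatorname{Tr}\rho\,Q^s_{\sigma,\tau}=F\sum_{i,j}\pi(i,j)(\ln\tau_j-\ln\sigma_i)=(F\ln2)\,\Delta .$$
So $\Delta>0$ forces $s=\epsilon$, and $\Delta<0$ forces $s=1-\epsilon$. In every case the loss in Lemma 3.4 is at most $\epsilon\log d_B$. Let $\epsilon\to0$. $\blacksquare$

This completes the proof of Theorem 1.1. The optimal rate is approached by the Bures structures of the mixtures $s\sigma^{\otimes n}+(1-s)\tau^{\otimes n}$.

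### 3.4 Covering numbers at a fixed scale

Both parts of Theorem 1.2 start from the optimality conditions for $\beta=\beta(\mathcal N)$. In this subsection and the next, superoperators act on the real spaces of Hermitian operators.

**Lemma 3.6.** *There are a state $\rho\in\mathcal D(A)$ and a linear map $Y:\mathcal L^{\rm sa}(A)\to\mathcal L^{\rm sa}(B)$ with the following properties. For $T=\mathcal N\circ\mathcal J_\rho^{1/2}$, the map $T^*Y$ is positive semidefinite with $\operatorname{tr}T^*Y=\beta$. For every orthonormal basis $(e_a)$ of $\mathcal L^{\rm sa}(A)$,*
$$\sum_a(Ye_a)^2=\beta\,\mathbb 1 .$$

*Proof.* For Hermitian $U$ we have $\operatorname{Tr}\rho\,\mathcal N^*(U)^2=\|T^*U\|_2^2$. So (2.1) gives $\operatorname{Tr}\rho\,Q_{\mathcal N,W}=\operatorname{tr}T^*WT$ for every Euclidean structure $W$.

Let $\omega$ attain $\beta$, take $\rho$ from Lemma A.1, and set $Y=\mathcal J_\omega^{-1}T$. Then $T^*Y\ge0$ and $\operatorname{tr}T^*Y=\beta$. The derivative of $\operatorname{tr}T^*\mathcal J_\omega^{-1}T$ in a direction $\dot\omega$ is $-\operatorname{Tr}\dot\omega\sum_a(Ye_a)^2$. It vanishes for all traceless $\dot\omega$, so $\sum_a(Ye_a)^2$ is a multiple of $\mathbb 1$. Pairing with $\omega$ shows that the multiple is $\operatorname{tr}T^*Y=\beta$. $\blacksquare$

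**Theorem 3.7.** *For every channel, every Euclidean structure $W$ and every $0<\zeta\le1$,*
$$\log C_{\zeta/K(W)}\big(I_1(\mathcal N);W\big)\ge\frac{\mu_*(\mathcal N)-40d_A}{40\lceil\log d_A\rceil}-\frac12 .$$

*Proof.* Rescale $W$ so that $K(W)=1$. It suffices to bound $\mathsf C=C_1(I_1(\mathcal N);W)$. Put $u=W^{1/2}\circ\mathcal N$ and $V=u(\mathcal D(A))$, so that $V$ is covered by $\mathsf C$ Hilbert–Schmidt unit balls.

For a state $\eta$, let $\Gamma(\eta)=u\mathcal J_\eta u^*$, which is linear in $\eta$. Let $m(\eta)$ be the number of its eigenvalues exceeding $4$. For $\Gamma\ge0$, define
$$\phi_\theta(\Gamma)=\operatorname{tr}\min(\Gamma,\theta)=\min_P\big[\theta\operatorname{rank}P+\operatorname{tr}\Gamma(1-P)\big],$$
where $P$ ranges over orthogonal projections. Taking the join of two optimal projections shows that $\phi_\theta$ is subadditive.

*Step 1: large eigenvalues force large covers.* On a subspace of dimension $m(\eta)$, the map $u\mathcal J_\eta^{1/2}$ expands norms by a factor of at least $2$. Restrict further to those $X$ for which $\mathcal J_\eta^{1/2}X$ is traceless. This leaves a subspace of dimension $k\ge m(\eta)-1$.

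A traceless Hermitian operator of trace norm at most $1$ is half the difference of two states. So, by (2.3), the set $\frac12(V-V)$ contains a $k$-dimensional ball of radius $2$. It is also covered by $\mathsf C^2$ unit balls. Comparing volumes gives $2^k\le\mathsf C^2$, and hence
$$m(\eta)\le m_0:=2\log\mathsf C+1\qquad\text{for every state }\eta .$$

*Step 2: from pure states to mixed states.* By subadditivity,
$$\phi_4\Big(\Gamma\big(\tfrac{\eta_1+\eta_2}2\big)\Big)\le\frac12\sum_{i=1,2}\phi_8(\Gamma(\eta_i))\le\frac12\sum_{i=1,2}\phi_4(\Gamma(\eta_i))+4m_0 .$$
For pure $\eta$, the map $\mathcal J_\eta$ has rank $2d_A-1$, so $\phi_4(\Gamma(\eta))\le8d_A$.

Let $\ell=\lceil\log d_A\rceil$. Any state $\rho=\sum_j\rho_j|j\rangle\langle j|$ is the uniform mixture of the $2^\ell$ unit vectors $\sum_j\sqrt{\rho_j}\,e^{2\pi ijl/2^\ell}|j\rangle$, with $0\le l<2^\ell$. Halving this mixture $\ell$ times gives
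$$\phi_4(\Gamma(\rho))\le8d_A+4\ell m_0 .\tag{3.6}$$

*Step 3: the optimal input.* Take $\rho,T,Y$ from Lemma 3.6. The map $T^*WT$ has the same nonzero eigenvalues as $\Gamma(\rho)$. Let $(e_a)$ be an eigenbasis of it. Suppose that $k$ eigenvalues exceed $1$ and that the others sum to $t$. Then $\phi_1(\Gamma(\rho))=k+t$.

We split the sum $\beta=\sum_a\langle Ye_a,Te_a\rangle$ accordingly. Kadison's inequality $\mathcal N^*(X)^2\le\mathcal N^*(X^2)$ gives
$$\sum_a\|T^*Ye_a\|_2^2=\sum_a\operatorname{Tr}\rho\,\mathcal N^*(Ye_a)^2\le\beta .$$
Each term of the sum is at most $\|T^*Ye_a\|_2$, so the first $k$ terms contribute at most $\sqrt{k\beta}$. By Cauchy–Schwarz and (2.4), the other terms contribute at most $\sqrt{4\beta t}$. Hence
$$\beta\le(\sqrt k+2\sqrt t)^2\le5(k+t)\le5\,\phi_4(\Gamma(\rho)).$$
With (3.6), we obtain $\mu_*\le\beta\le40d_A+20\ell(2\log\mathsf C+1)$. $\blacksquare$

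Apply Theorem 3.7 and (2.6) to $\mathcal N^{\otimes n}$. If $\nu>d_A$, Theorem 3.5 shows that $d_A^n$ is negligible compared with $\mu_*(\mathcal N^{\otimes n})$. This proves Theorem 1.2(1).

### 3.5 Identification codes that meet the converse

Define
$$\Sigma(\mathcal N)=\sup_{\lambda_1+\lambda_2<1}(1-\lambda_1-\lambda_2)^2\log N_{(1,\lambda_1,\lambda_2)}(\mathcal N).$$

**Theorem 3.8.** *There are universal constants $c,C>0$ such that, for every channel,*
$$\frac{c\,\mu_*(\mathcal N)}{(\log d_A)^2\log(2d_B)}-1\le\Sigma(\mathcal N)\le C\,\mu_*(\mathcal N)\log d_A .$$

*Proof.* The upper bound is (2.6). For the lower bound, put $h=1+2\ln d_A$. We may assume that $\beta\ge C_0h^2$ for a large universal constant $C_0$, since otherwise the left side is negative for small $c$.

*Step 1: a ball in the set of differences.* Take $\rho,T,Y$ from Lemma 3.6, and let $e_0=\rho^{1/2}$. Since $\mathcal J_\rho^{1/2}\mathbb 1=e_0$, the operator $\mathcal J_\rho^{1/2}e$ is traceless whenever $e\perp e_0$.

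Choose an orthonormal basis $e_1,e_2,\dots$ of $e_0^\perp$ that diagonalizes the compression of $T^*Y$. Write $Y_a=Ye_a$ and $m_a=\langle Y_a,Te_a\rangle$, ordered so that $m_1\ge m_2\ge\dots\ge0$. By (2.3),
$$m_a\le\|Y_a\|_\infty\|Te_a\|_1\le\sqrt\beta\qquad\text{for all }a\ge0 .$$
Thus $\sum_{a\ge1}m_a\ge\beta-\sqrt\beta\ge\beta/2$. As $\sum_{1\le a<d_A^2}1/a\le h$, some $k\ge1$ satisfies
$$km_k\ge\frac{\beta}{2h},\qquad\text{and hence}\qquad k\ge\frac{\sqrt{C_0}}2 .\tag{3.7}$$

Consider the compact convex set
$$V=\big\{(\operatorname{Tr}Y_a\mathcal N(\eta))_{a=1}^k:\ \eta\in\mathcal D(A)\big\}\subset\mathbb R^k,$$
and let $\mathbb B\subset\mathbb R^k$ be the centred ball of radius $m_k$. For $y\in\mathbb B$, the operator $X=\mathcal J_\rho^{1/2}\sum_{a=1}^ky_ae_a/m_a$ is traceless, has trace norm at most $1$, and satisfies $\operatorname{Tr}Y_a\mathcal N(X)=y_a$. Therefore $\mathbb B\subset\frac12(V-V)$.

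*Step 2: localization.* The function $x\mapsto\operatorname{vol}((V-x)\cap\mathbb B)$ has integral $\operatorname{vol}V\operatorname{vol}\mathbb B$. It is supported in $V+\mathbb B$, which lies in a translate of $\frac32(V-V)$. By Lemma A.4(a), that set has volume at most $6^k\operatorname{vol}V$. So for some $x$, the body $V_0=(V-x)\cap\mathbb B$ has volume at least $6^{-k}\operatorname{vol}\mathbb B$.

Put $w=m_k\sqrt k$ and $f(g)=\max_{v\in V_0}\langle g,v\rangle$. The function $f$ is $m_k$-Lipschitz. For a standard Gaussian vector $g\in\mathbb R^k$, Lemma A.4(b) gives
$$\mathbb Ef(g)\ge\tfrac16m_k\sqrt{2k/\pi}\ge w/8 .$$

*Step 3: random selection.* Let $M=\lfloor e^{k/1152}/4\rfloor$, and draw independent standard Gaussian vectors $g_1,\dots,g_M$. Let $v_i\in V_0$ be the almost surely unique maximizer in $f(g_i)$. Put $G_i=\sum_{a=1}^k(g_i)_aY_a$ and $b=\sqrt{2\beta\ln(8d_B)}$. Call $i$ *good* if
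$$\langle g_i,v_i\rangle\ge\frac w{12},\qquad\langle g_i,v_j\rangle\le\frac w{24}\ \text{ for all }j\ne i,\qquad\|G_i\|_\infty\le b .$$
For $j\neq i$, the vector $v_j$ is independent of $g_i$ and has length at most $m_k$. So, by Lemma A.4(c), each of the first $M$ inequalities fails with probability at most $e^{-k/1152}$. By Lemma A.4(d), the last fails with probability at most $\frac14$. Each index is thus good with probability at least $\frac12$, and some realization has at least $M/2$ good indices.

For each good $i$, choose a state $\eta_i$ whose point in $V$ is $x+v_i$, and set
$$D_i=\tfrac12\mathbb 1+\frac1{8b}\Big(G_i-\operatorname{Tr}[G_i\mathcal N(\eta_i)]\,\mathbb 1\Big).$$
Then $\frac14\mathbb 1\le D_i\le\frac34\mathbb 1$ and $\operatorname{Tr}D_i\mathcal N(\eta_i)=\frac12$. For good $j\ne i$,
$$\operatorname{Tr}D_i\mathcal N(\eta_j)=\frac12+\frac{\langle g_i,v_j-v_i\rangle}{8b}\le\frac12-\delta,\qquad\delta=\frac w{192b}.$$
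This is a code with $\lambda_1=\frac12$ and $\lambda_2=\frac12-\delta\geq\frac14$.

For large $C_0$, (3.7) gives $\log(M/2)\ge c_1k$ with a universal $c_1>0$. Hence
$$\Sigma(\mathcal N)\ge c_1\delta^2k=\frac{c_1(km_k)^2}{192^2\,b^2}\ge\frac{c_2\,\beta}{h^2\ln(8d_B)}$$
with a universal $c_2>0$. Since $\beta\ge\mu_*$, the claim follows. $\blacksquare$

Theorem 1.2(2) follows by applying this to $\mathcal N^{\otimes n}$ and using Theorem 3.5 together with $\nu\ge1$.

## 4 Examples

### 4.1 Unital qubit channels and the erasure channel

Take $\rho=\mathbb 1/d_A$ and a Hermitian basis $(E_a)$, and put $M=\sum_aZ_a^2$. Suppose that $M$ commutes with all outputs of $\mathcal N$. Then $\sigma=\tau=M^{1/2}/\operatorname{Tr}M^{1/2}$ solves (3.2) for every $s$, and Lemma 3.1 gives
$$\nu(\mathcal N)\ge(\operatorname{Tr}M^{1/2})^2 .\tag{4.1}$$

For a unital qubit channel with Bloch singular values $s_1,s_2,s_3$, we get $M=\frac14(1+s_1^2+s_2^2+s_3^2)\mathbb 1$. For the qubit erasure channel $\mathcal E_p$ with $0<p<1$, we get $M=(1-p)^2\mathbb 1\oplus p^2$. In both cases (4.1) equals the value of $\mu$ found in [S1]. So, respectively,
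$$\nu=\mu=1+s_1^2+s_2^2+s_3^2,\qquad\nu=\mu=(2-p)^2 .$$

No choice of geometry improves the Gaussian bounds of [S1] for depolarizing, Pauli or erasure channels on a qubit. By Theorem 1.2(1), no Euclidean covering estimate does either, provided that $p<1-1/\sqrt3$ for the depolarizing channel and $p<2-\sqrt2$ for the erasure channel.

### 4.2 Amplitude damping

For the amplitude damping channel $\mathcal A_{1/2}$, [S1] finds $\mu=(1+1/\sqrt3)^2\approx2.488$. A correlated two-copy state there lowers this to about $2.483$ per copy.

Take diagonal $\sigma,\tau$, and put $x=(\sigma_0/\sigma_1)^s$ and $y=(\tau_0/\tau_1)^{1-s}$. Formula (2.1) gives
$$Q^s_{\sigma,\tau}=\tfrac14\,\sigma_0^{-s}\tau_0^{s-1}\operatorname{diag}\big(4+2y,\ 1+x(2+y)\big).$$
The choice $s=\frac12$, $x=1.7$, $y=1.3$ shows that $\nu_{1/2}<2.42$.

To find $\nu$, let $y\approx1.148$ be the positive root of $y^3+2y^2-y-3$, and set
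$$x=\frac{3+2y}{2+y},\qquad s=\frac{\ln x}{\ln(xy)},\qquad\sigma=\tau\propto\operatorname{diag}(xy,1),\qquad\rho\propto\operatorname{diag}(x,y).$$
Then $Q^s_{\sigma,\tau}$ is a multiple of $\mathbb 1$. The left sides of (3.2) are diagonal, so (3.2) says that both marginals of
$$\pi\propto\begin{pmatrix}4x+y&2xy\\2xy&xy^2\end{pmatrix}$$
are proportional to $(xy,1)$. This reduces to $(6+5y)(2+y)=y^2(3+2y)^2$, that is, to $(y+1)(y^3+2y^2-y-3)=0$.

The triple is therefore stationary, with $\Delta=0$. Lemma 3.4 and Theorem 3.5 give
$$\nu(\mathcal A_{1/2})=\frac{(1+y)^2(2+y)}{y(3+2y)}\approx2.389 .$$

### 4.3 Largest possible gain and superadditivity

On $\mathbb C^{d+1}$, with $d\ge2$, let $P_0=|0\rangle\langle0|$, $P_1=\mathbb 1-P_0$ and $\omega=\frac12P_0+\frac1{2d}P_1$. Define
$$\mathcal M_d(X)=\operatorname{Tr}(X)\,\omega+\frac1{2\sqrt d}\,(P_0XP_1+P_1XP_0)^{\mathsf T}.$$
Its Choi operator is diagonal apart from $2\times2$ blocks on $|0k\rangle,|k0\rangle$. These blocks have positive trace and zero determinant, so $\mathcal M_d$ is a channel.

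Let $\mathcal K_d$ be the loss channel with Kraus operators $P_0+d^{-1/2}P_1$ and $\sqrt{1-1/d}\,|0\rangle\langle k|$, for $1\le k\le d$.

**Proposition 4.1.** *We have $\nu(\mathcal M_d)\le\frac32$ and $\nu(\mathcal K_d)\le6$, whereas*
$$\mu(\mathcal M_d)\ge\nu_{1/2}(\mathcal M_d)\ge\frac{\sqrt d}4,\qquad\nu(\mathcal M_d\otimes\mathcal K_d)\ge\frac d4 .$$

*Proof.* Formula (2.1) gives
$$Q^s_{\omega,\omega}=\begin{cases}\mathbb 1+\frac12d^sP_0+\frac12d^{-s}P_1&\text{for }\mathcal M_d,\\[2pt](2+2d^{1-s})P_0+\big(2+2(1-1/d)^2+2d^{s-1}\big)P_1&\text{for }\mathcal K_d.\end{cases}$$
Letting $s\to0$ in the first case and $s\to1$ in the second gives the upper bounds.

For the lower bounds, use (3.1) with $\rho=P_0$. We have
$$\mathcal M_d(|0\rangle\langle k|)=\frac{|k\rangle\langle0|}{2\sqrt d},\qquad\mathcal K_d(|0\rangle\langle k|)=\frac{|0\rangle\langle k|}{\sqrt d}.$$
By Jensen's inequality, every full-rank state $\sigma$ and every $r>0$ satisfy $\sum_{k=1}^d\langle k|\sigma^{-r}|k\rangle\ge d^{1+r}$ and $\langle0|\sigma^{-r}|0\rangle\ge1$. Hence $\nu_s(\mathcal M_d)\ge d^s/4$ and $\nu_s(\mathcal K_d)\ge d^{1-s}$. By Lemma 3.1, $\nu_s(\mathcal M_d\otimes\mathcal K_d)\ge d/4$ for every $s$. $\blacksquare$

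So the gain $\frac12\log d_B$ allowed by (1.2) occurs up to an additive constant, and correlated weighting states do not achieve it.

The superadditivity is also extremal up to a constant factor. Indeed, Lemmas 3.1 and 3.2 give
$$\nu(\mathcal N\otimes\mathcal M)\le\sqrt{d_Bd_{B'}}\;\nu(\mathcal N)\,\nu(\mathcal M)$$
for any two channels with output dimensions $d_B$ and $d_{B'}$.

Finally, $C_E$ is additive, so $C_E(\mathcal M_d\otimes\mathcal K_d)\le\log9$. The gap between $C_E$ and the best Gaussian width converse is therefore unbounded.

### 4.4 A noisy measurement

This example shows that Theorem 1.2(1) needs its hypothesis. Let $d$ be prime, and let $\varphi_1,\dots,\varphi_m$, with $m=d(d+1)$, be the vectors of a complete set of mutually unbiased bases. For Hermitian $X$, they satisfy $\sum_y\langle\varphi_y|X|\varphi_y\rangle^2=\operatorname{Tr}X^2+(\operatorname{Tr}X)^2$. Define
$$\mathcal P(X)=\frac1m\sum_y\Big(\frac34\operatorname{Tr}X+\frac d4\langle\varphi_y|X|\varphi_y\rangle\Big)|y\rangle\langle y| .$$
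In the notation of Section 4.1, $M=\frac{d+15}{16m^2}\mathbb 1$. So (4.1) gives $\nu(\mathcal P)>d/16$.

Use the geometry $W_\sigma$ with $\sigma=\mathbb 1/m=\mathcal P(\mathbb 1/d)$. For traceless $X$, the output $\mathcal P(X)$ is orthogonal to $\sigma$, and $\|\mathcal P(X)\|_{W_\sigma}^2\le\|X\|_2^2/16$.

Expand an $n$-partite state as $\sum_S\eta_S^\circ\otimes(\mathbb 1/d)^{\otimes S^c}$. Here $\eta_S^\circ$ is the orthogonal projection of the marginal on $S$ onto the tensor product of the traceless subspaces, so $\|\eta_S^\circ\|_2\le1$. The outputs of these terms are mutually orthogonal, with squared norms at most $16^{-|S|}$.

The terms with $|S|>n/3$ have total squared norm at most $2^n16^{-n/3}=2^{-n/3}$. The sum of the other terms lies in a ball of radius $2^{n/2}$, inside a fixed subspace of dimension at most $2^nd^{2n/3}$. A volumetric cover of this ball gives, for each fixed $\zeta>0$,
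$$\limsup_{n\to\infty}\frac1n\log\log C_\zeta\big(I_n(\mathcal P);W_\sigma^{\otimes n}\big)\le1+\tfrac23\log d .$$
For $d>2^{15}$, this is strictly smaller than $\log\nu(\mathcal P)$.

## 5 Discussion

The three optimization problems of [S1, Section 5] have the values $\log\mu$, $\log\nu_{1/2}$ and $\log\nu$. The last is intrinsic to the channel. Whenever $\nu>1$, any converse with a rate below $\log\nu$, such as that of [S2], must depend on $(1-\lambda_1-\lambda_2)^{-1}$ more than quadratically or hold only on a restricted range of errors.

We have not determined the optimal fixed-scale Euclidean covering rate when $\nu\le d_A$. Section 4.4 shows that it can be smaller than $\log\nu$. Our results also leave open the identification capacity of general noisy channels.

## Appendix A. Technical lemmas

**Lemma A.1.** *Let $Q$ be a smooth Hermitian-matrix-valued function on a neighbourhood of a convex set $\mathcal X$. Suppose that $x_0$ minimizes $\lambda_{\max}(Q(x))$ over $\mathcal X$. Then there is a density matrix $\rho$, real if $Q$ is real, with $\operatorname{Tr}\rho\,Q(x_0)=\lambda_{\max}(Q(x_0))$ and*
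$$\operatorname{Tr}\rho\,DQ(x_0)[x-x_0]\ge0\qquad\text{for all }x\in\mathcal X .$$

*Proof.* The one-sided derivative of $\lambda_{\max}\circ Q$ towards $x$ is $\max_\rho\operatorname{Tr}\rho\,DQ(x_0)[x-x_0]$, where $\rho$ ranges over density matrices on the top eigenspace of $Q(x_0)$. It is nonnegative for every $x$. The expression is affine in each of $\rho$ and $x$, and $\rho$ ranges over a compact convex set. The minimax theorem gives one $\rho$ that works for all $x$. $\blacksquare$

**Lemma A.2.** *The minimum defining $\beta$ is attained. So is the minimum of $\|Q^s_{\sigma,\tau}\|_\infty$ over $\sigma,\tau\in\mathcal D_+(B)$ and $s$ in any compact subinterval of $(0,1)$.*

*Proof.* Put $X=\mathcal N(\mathbb 1)>0$. Taking $\rho=\mathbb 1/d_A$ in (2.2), and keeping only the basis vector $E_a=\mathbb 1/\sqrt{d_A}$, gives $\|Q_{\mathcal N,W}\|_\infty\ge\langle X,WX\rangle/d_A^2$.

For $W=\mathcal J_\omega^{-1}$, we have $\langle X,WX\rangle\ge\lambda_{\min}(X)^2/\lambda_{\min}(\omega)$. For $W=W^s_{\sigma,\tau}$, it is at least $\operatorname{Tr}X^2\sigma^{-s}$ and at least $\operatorname{Tr}X^2\tau^{s-1}$. In both cases the objective diverges as a state becomes singular, uniformly in the allowed $s$. $\blacksquare$

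**Lemma A.3.** *Let $M\ge0$ and $r>0$. A full-rank state $\sigma$ is a stationary point of $\sigma\mapsto\operatorname{Tr}M\sigma^{-r}$ on $\mathcal D_+(B)$ if and only if $M$ is a multiple of $\sigma^{1+r}$.*

*Proof.* In an eigenbasis of $\sigma$, the gradient has entries $M_{ij}f^{[1]}(\sigma_i,\sigma_j)$, where $f^{[1]}$ is the divided difference of $f(x)=x^{-r}$. These divided differences are nonzero, and $f^{[1]}(x,x)=-rx^{-1-r}$. Stationarity means that the gradient is a multiple of $\mathbb 1$. $\blacksquare$

**Lemma A.4** (standard facts; see [AGM] for (a)–(c) and [Tr, Theorem 4.6.1] for (d)). *Let $V\subset\mathbb R^k$ be a convex body and $g\in\mathbb R^k$ a standard Gaussian vector.*

(a) *Rogers–Shephard inequality:* $\operatorname{vol}(V-V)\le4^k\operatorname{vol}V$.

(b) *Urysohn's inequality: if $V$ has the volume of a ball of radius $r$, then* $\mathbb E\max_{v\in V}\langle g,v\rangle\ge r\,\mathbb E|g|\ge r\sqrt{2k/\pi}$.

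(c) *If $f$ is $L$-Lipschitz and $t\geq0$, then* $\Pr[f(g)-\mathbb Ef(g)\ge t]\le e^{-t^2/2L^2}$.

(d) *If $Y_1,\dots,Y_k$ are Hermitian $d\times d$ matrices with $\sum_aY_a^2\le v\mathbb 1$, and $t\geq0$, then* $\Pr[\|\sum_ag_aY_a\|_\infty\ge t]\le2d\,e^{-t^2/2v}$.
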